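\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Efficient Hurst index estimation at every polynomial mesh for equations
with additive fractional noise and unknown smooth drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalar stochastic differential equation with additive fractional noise and an
unknown, time-dependent drift is observed at $n$ times with mesh
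$\Delta=n^{-\alpha}$. The Hurst index $H$ and the noise level are unknown and lie
in compact subsets of $(0,1)$ and $(0,\infty)$. For every $\alpha>0$ we construct
a $\sqrt n$-consistent, asymptotically normal estimator of $H$, provided that the
drift has a number of bounded derivatives of order $1/\alpha$. Its variance equals
the information bound for fractional Brownian motion without drift. No ergodicity
is assumed, and smoothness of order $1/\alpha$ is necessary. If only the drift and
its first space derivative are bounded, we show that the minimax rate is
$n^{-\min\{1/2,\,2\alpha(1-H)\}+o(1)}$. The estimators extrapolate quadratic
variations over several scales.
\end{abstract}

\vskip0.3cm

{\bf 2020 AMS Classification Numbers:} 60G22, 60H10, 62M09, 62G20.

\section{Introduction}

Fractional Brownian motion (fBm) is the basic model for random forcing that is
rougher or more persistent than white noise. A system that is also subject to a
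deterministic force leads to the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
X_t=x+\int_0^t f(s,X_s)\,ds+\sigma B^H_t,\qquad t\ge0,
\end{equation}
where $B^H$ is an fBm with Hurst index $H\in(0,1)$. Inference for such equations
is surveyed in \cite{ABP}. We want to estimate $H$ from
$X_0,X_\Delta,\dots,X_{n\Delta}$, where $\Delta=n^{-\alpha}$, when neither
$\sigma$ nor the function $f$ is known.

The classical estimators compare quadratic variations along different filters
\cite{IL,Coe}. On a fixed time interval they have been studied for SDEs in
\cite{KM,KS,Yam}, among others. Gairing, Imkeller, Shevchenko and Tudor
\cite{GIST} considered \eqref{eq:sde} for general $\alpha$, with $f$ and
$\partial_xf$ bounded. They proved asymptotic normality under the conditions
\begin{equation}\label{eq:old}
\alpha>\frac1{2-2H}\quad\text{if }H<\frac12,\qquad
\alpha\ge1,\ \ \alpha>\max\Big\{\frac{2H-1}{2-2H},\frac1{4-4H}\Big\}
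\quad\text{if }H\ge\frac12 .
\end{equation}
These imply $n\Delta^2\to0$, and so exclude long records that are sampled
coarsely. Ordinary quadratic variations do need some condition of this kind, even
for a linear drift (Remark~\ref{rem:ou}). We ask whether the restriction belongs
to these statistics or to the estimation problem itself. The answer depends on the
smoothness of the drift.

\begin{enumerate}[(i)]
\item \emph{For smooth drifts every $\alpha>0$ is admissible, and the unknown drift
costs nothing.} Let $f$ and its derivatives up to order $S\ge1$ be bounded, and let
$(H,\sigma)$ range over a compact rectangle on which $\alpha(1+(S-1)H)>\frac12$.
We recover the quadratic variations of the unobserved process $\sigma B^H$ with
relative error $o_P(n^{-1/2})$ (Theorem~\ref{th:main}). This gives an estimator
of $H$ that is asymptotically as precise as the best estimator for $f=0$ and
unknown $\sigma$ (Theorem~\ref{th:eff}). Both results extend to smooth dissipative
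drifts of polynomial growth, such as a periodically forced double well
(Corollary~\ref{cor:diss}).

\item \emph{For the class of drifts in \cite{GIST} the minimax rate is
$n^{-1/2}+\Delta^{2-2H}$, up to factors $n^{o(1)}$.} This holds for all
$H\in(0,1)$ and $\alpha>0$ (Theorems~\ref{th:upper} and~\ref{th:lower}). Thus the
exponent $\frac12$ is attainable exactly when $\alpha\ge1/(4-4H)$.

\item \emph{Smoothness of order $1/\alpha$ is necessary.} Uniform
$\sqrt n$-consistency over drifts with $S$ bounded derivatives requires
$\alpha(1+S-H)\ge\frac14$ (Theorem~\ref{th:lower}).
\end{enumerate}

The drift depends on time and $X$ need not be recurrent, so we cannot estimate $f$
and subtract it. We use instead the way in which the bias of a quadratic variation
depends on the scale $h$ of the filter. Conditionally on a slightly earlier past,
the bias behaves to high order like a combination of the powers $h^{i+2Hl}$,
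$i,l\in\N_0$, possibly with logarithms. The coefficients are unknown and random,
but the exponents do not depend on $f$. A linear combination over several scales
therefore removes the bias. Moreover, only exponents greater than $2H+\frac12$
have to be removed. These terms grow faster with $h$ than the statistical error
does, and so widely separated scales remove them without adding variance.

For Brownian noise and a parametric drift, the condition $n\Delta^2\to0$ was
relaxed by Kessler \cite{Kes}; see also \cite{AG}. That approach rests on the
Markov property. For fractional noise, Haress and Richard \cite{HR} estimate $H$
at a fixed mesh, assuming a parametric contractive drift and an identifiability
condition. Extrapolation of quadratic variations with estimated exponents was used
by Chong, Delerue and Mies \cite{CDM} for mixed semimartingales on a fixed
interval, following an iterative correction in \cite{CDL}. Expansions of
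expectations in powers $h^{i+2Hl}$ are known at time zero \cite{BC,NNRT} and, for
$H>\frac12$ and conditionally on the current position, at positive times
\cite{DN}. We need a statement for all $H$, conditionally on a whole past, that is
uniform in time and in $H$. Its proof uses the sector decomposition of Hepp
\cite{Hep}. Conditioning at an earlier time is a device familiar from stochastic
sewing \cite{MP}.

The paper is organized as follows. Section~\ref{sec:prel} collects the facts on
fBm that we use. In Section~\ref{sec:sde} we define the extrapolated variations
and prove the main limit theorem. Section~\ref{sec:eff} contains the efficient
estimator and Section~\ref{sec:minimax} the minimax rates. An analytic lemma is
proved in the Appendix.

\section{Preliminaries: Variations and conditional laws of the fBm}\label{sec:prel}

We fix $\Theta=[H_-,H_+]\times[\sigma_-,\sigma_+]$ with $0<H_-<H_+<1$ and
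$0<\sigma_-<\sigma_+<\infty$, and we often write $B$ for $B^H$. The norm of
$L^q(\Omega)$ is $\|\cdot\|_q$. Constants $C$, and those implied by $\lesssim$, may
depend on $\Theta$, $\alpha$, the filters and fixed tuning parameters. They do not
depend on $n$, on $(H,\sigma)\in\Theta$, on $x$, or on the drift within the class
under consideration. The symbols $O$, $o$, $O_P$ and $o_P$ are uniform in the same
sense.

A \emph{filter} is a nonzero vector $a=(a_0,\dots,a_p)$ with
$\sum_i a_i=\sum_i ia_i=0$. Thus all our filters have order at least two. For a
process $Z$ and $k\in\N$ let
\[
\Delta_a^kZ_j=\sum_{i=0}^pa_iZ_{(j+ik)\Delta},\qquad
U_a(k,Z)=\frac1{|J|}\sum_{j\in J}(\Delta_a^kZ_j)^2,
\]
where $J=\{j\in\N:\sqrt n\le j\le n-\sqrt n\}$. The variation $U_a(k,X)$ is
observable if $pk\le\sqrt n$. We have
\[
\E U_a(k,B)=\varsigma_a(H)(k\Delta)^{2H},\qquad
\varsigma_a(H)=-\frac12\sum_{i,i'}a_ia_{i'}|i-i'|^{2H}>0 .
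\]
The filters $a^\circ=(1,-2,1)$ and $a^\bullet=(1,0,-2,0,1)$ satisfy
$\varsigma_{a^\bullet}(H)=4^H\varsigma_{a^\circ}(H)$.

Write $\av{g}=\frac1{2\pi}\int_{-\pi}^\pi g(\lambda)\,d\lambda$. The sequence
$(B_{j+1}-B_j)_j$ has covariances $\av{\cos(j\lambda)\varphi_H}$, where
\[
\varphi_H(\lambda)=4\,\Gamma(2H+1)\sin(\pi H)\sin^2(\lambda/2)
\sum_{r\in\mathbb Z}|\lambda+2\pi r|^{-1-2H}\asymp|\lambda|^{1-2H}.
\]
We set
\begin{equation}\label{eq:fisher}
s_H=\partial_H\log\varphi_H,\qquad I(H)=\tfrac12\big(\av{s_H^2}-\av{s_H}^2\big)>0,
\end{equation}
and note that $|s_H(\lambda)|\lesssim1+|\log|\lambda||$. The sequence
$(\Delta^{-H}\Delta^1_aB_j)_j$ has spectral density
\[
\varphi_{a,H}(\lambda)=\Big|\sum_ra_re^{\mathrm ir\lambda}\Big|^2
\frac{\varphi_H(\lambda)}{4\sin^2(\lambda/2)},
\]
which is bounded and continuous in $(\lambda,H)$. The next lemma is classical
\cite{IL,Coe}. We include the argument because we need uniformity in $k$ and $H$.

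\begin{lemma}\label{lem:fbm}
\begin{enumerate}[(a)]
\item $\|U_a(k,B)-\varsigma_a(H)(k\Delta)^{2H}\|_2\lesssim(k\Delta)^{2H}\sqrt{k/n}$.
\item Let $a^0,\dots,a^K$ be filters and let $H_n\to H$ in $[H_-,H_+]$. Then
\[
\sqrt n\big(\Delta^{-2H_n}U_{a^r}(1,B^{H_n})-\varsigma_{a^r}(H_n)\big)_{r\le K}
\stackrel{(d)}{\to}N(0,\Sigma(H)),\qquad
\Sigma_{rr'}(H)=2\av{\varphi_{a^r,H}\,\varphi_{a^{r'},H}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For two filters $a,a'$, Taylor's formula gives
\[
\frac{|\E[\Delta_a^kB_j\,\Delta_{a'}^kB_{j'}]|}{(k\Delta)^{2H}}
=\frac12\Big|\sum_{i,i'}a_ia'_{i'}\Big|\frac{j-j'}k+i-i'\Big|^{2H}\Big|
\lesssim\Big(1+\frac{|j-j'|}k\Big)^{2H-4}.
\]
Summing the squares proves (a). Together with Parseval's identity it also gives
the convergence of the covariances in (b). A linear combination of the components
in (b) is a centered Gaussian quadratic form. Its eigenvalues are $O(n^{-1/2})$
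because the spectral densities are bounded, so Lyapunov's theorem applies.
\end{proof}

We realize $B$ through the representation
$B_t=c_H\int_\R((t-r)_+^{H-1/2}-(-r)_+^{H-1/2})\,dW_r$ of \cite{MVN}. Let $\F_t$
be generated by the increments of the Brownian motion $W$ on $(-\infty,t]$. For
$t_0\ge0$ and $\ell>0$ put
\begin{equation}\label{eq:beta}
\beta_u=\ell^{-H}(B_{t_0+\ell u}-B_{t_0}),\qquad
\mu(u)=\E[\beta_u\,|\,\F_{t_0}],\qquad u\ge0 .
\end{equation}

\begin{lemma}\label{lem:cond}
Given $\F_{t_0}$, the process $\beta$ is Gaussian with mean $\mu$ and covariance
\[
\rho(u,v)-\tfrac12|u-v|^{2H},\qquad\text{where}\quad
\rho(u,v)=\tfrac12(u^{2H}+v^{2H})-\E[\mu(u)\mu(v)].
\]
For each $q<\infty$ the map $\mu:(0,\infty)\to L^q(\Omega)$ is smooth, and
$\|\mu^{(r)}(u)\|_q\le C_{q,r}u^{H-r}$ for $r\ge0$, uniformly in $t_0$ and $\ell$.
\end{lemma}

\begin{proof}
The process $\beta$ is an fBm, and $\beta-\mu$ is independent of $\F_{t_0}$. This
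gives the first claim. By scaling, $\mu$ has the law of
$c_H\int_0^\infty((u+y)^{H-1/2}-y^{H-1/2})\,dW_y$. Differentiation under the
integral gives the bounds for $q=2$, and Gaussianity gives them for all $q$.
\end{proof}

In particular, $\mu$ and $\rho$ are bounded on bounded sets, and so are all their
derivatives with respect to arguments that stay away from zero.

Finally, let $L\in\N$, and suppose that $\zeta_j$ is $\F_{(j+L)\Delta}$-measurable
with $\E[\zeta_j|\F_{(j-L)\Delta}]=0$. Then $\zeta_j$ and $\zeta_{j'}$ are
orthogonal for $|j-j'|\ge2L$, and hence
\begin{equation}\label{eq:orth}
\Big\|\frac1{|J|}\sum_{j\in J}\zeta_j\Big\|_2\lesssim\sqrt{L/n}\,\max_j\|\zeta_j\|_2 .
\end{equation}

\section{Extrapolated quadratic variations of the solution}\label{sec:sde}

\subsection{The classes of drifts}

Let $\D_0(M)$ be the set of continuous functions $f:\R_+\times\R\to\R$ that are
continuously differentiable in $x$ and satisfy
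$\|f\|_\infty+\|\partial_xf\|_\infty\le M$. This is the class used in \cite{GIST}.
For an integer $S\ge1$, let $\D_S(M)$ be the set of $f\in C^S(\R_+\times\R)$ with
\[
\sum_{i+l\le S}\|\partial_t^i\partial_x^lf\|_\infty\le M .
\]
In each case \eqref{eq:sde} is an ordinary differential equation for $X-\sigma B$
with a Lipschitz right-hand side. It has a unique solution, which is adapted to
$(\F_t)$. We write $Y_t=\int_0^tf(s,X_s)\,ds$.

In this section and the next we assume
\begin{equation}\label{eq:ass}
S\ge1,\qquad\alpha\big(1+(S-1)H_-\big)>\tfrac12,\qquad
f\in\D_S(M_n)\ \text{ with }\ M_n=e^{\sqrt{\log n}} .
\end{equation}
For any $\alpha>0$ the inequality holds when $S$ is large enough. We let the bound
$M_n=n^{o(1)}$ grow in order to cover unbounded drifts later.

\subsection{A central limit theorem for every polynomial mesh}

We start from the usual estimator
\begin{equation}\label{eq:pilot}
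\check H=\frac12\log_2\frac{U_{a^\circ}(2,X)}{U_{a^\circ}(1,X)} .
\end{equation}
Fix $N\in\N$, let $R=\lceil\log n\rceil$, and define the random polynomial
\begin{equation}\label{eq:P}
P(z)=\sum_q\pi_qz^q
=\prod_{\substack{0\le i,l\le N\\ i+2\check Hl\,\ge\,2\check H+3/4}}
\big(1-R^{-(i+2\check Hl)}z\big)^{2N}.
\end{equation}
The \emph{extrapolated quadratic variation} $U_a^\star$ is given by
\begin{equation}\label{eq:star}
\widetilde U_a=\sum_q\pi_qU_a(R^q,X),\qquad
\bar H=\frac12\log_2\frac{\widetilde U_{a^\bullet}}{\widetilde U_{a^\circ}},\qquad
U_a^\star=\frac{\widetilde U_a}{P(R^{2\bar H})}.
\end{equation}
The estimators $\check H$ and $\bar H$ are projected onto $[H_-,H_+]$, and a
statistic that is undefined is given the value $H_-$. The degree of $P$ is
bounded, so all these quantities are observable for large $n$.

\begin{theorem}\label{th:main}
Assume \eqref{eq:ass}. There is $N_0=N_0(\alpha,S,H_-)$ such that, for every
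$N\ge N_0$ and every filter $a$,
\[
\bar H-H=O_P(n^{-1/2}),\qquad
U_a^\star=U_a(1,\sigma B^H)+o_P(n^{-1/2}\Delta^{2H}),
\]
uniformly in $(H,\sigma)\in\Theta$, $x\in\R$ and $f\in\D_S(M_n)$. In particular,
\[
\sqrt n\Big(\frac{U_a^\star}{\sigma^2\Delta^{2H}}-\varsigma_a(H)\Big)
\stackrel{(d)}{\to}N\big(0,2\av{\varphi_{a,H}^2}\big),
\]
and the convergence holds jointly for finitely many filters, with the covariance
of Lemma~\ref{lem:fbm}.
\end{theorem}

\begin{remark}\label{rem:ou}
Without extrapolation, no choice of the filter removes the bias. The stationary
solution of $dX=-X\,dt+dB^H$ has a spectral density proportional to
$|\lambda|^{1-2H}/(1+\lambda^2)$ \cite{CKM}. Rescaling $\lambda$ and using monotone
convergence, we get
\[
\Delta^{-2H}\E U_a(1,X)=\varsigma_a(H)-(c+o(1))\Delta^2,
\]
where $c$ is a positive multiple of
$\int_\R|\sum_ra_re^{\mathrm ir\lambda}|^2|\lambda|^{-3-2H}d\lambda$. This bias is
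of larger order than $n^{-1/2}$ whenever $\alpha<\frac14$.
\end{remark}

The theorem is proved in Section~\ref{sec:proof}, after the main auxiliary result.

\subsection{An auxiliary result: the exponents of the bias}

For a number $R\ge2$ let $T$ be the dilation $(T\Phi)(h)=\Phi(Rh)$. The operator
$1-R^{-\theta}T$ annihilates $h^\theta$. With $\theta_{il}=i+2Hl$ we define the
deterministic operator
\begin{equation}\label{eq:Q}
Q=\prod_{\substack{0\le i,l\le N\\ \theta_{il}\,\ge\,2H+9/10}}
\big(1-R^{-\theta_{il}}T\big)^N .
\end{equation}
Fix a filter $a$ and write $\nabla_hg=\sum_ia_ig(1+ih)$. If $G$ is a primitive of
$g$, then the two moment conditions on $a$ give
\begin{equation}\label{eq:psi}
\sum_ia_iG(t+ih)=\sum_ia_i\int_t^{t+ih}\big(g(v)-g(t)\big)\,dv .
\end{equation}

Let $\beta$ be as in \eqref{eq:beta}. Let $F_0(v,y)$ be a polynomial of degree
less than $S$ whose coefficients are $\F_{t_0}$-measurable and bounded by $1$.
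Consider the Picard iterates
\begin{equation}\label{eq:picard}
\eta^0=\sigma\beta,\qquad\eta^{r+1}_u=\sigma\beta_u+\int_0^uF_0(v,\eta^r_v)\,dv .
\end{equation}
By induction, for all $r$, all $q<\infty$ and $u,v\in[0,2]$,
\begin{equation}\label{eq:mom}
\|\eta^r_u\|_q\le C_{q,r},\qquad\|\eta_u^r-\eta_v^r\|_q\le C_{q,r}|u-v|^H .
\end{equation}

\begin{lemma}\label{lem:key}
Let $\Phi(h)=\E[(\nabla_h\eta^S)^2-\sigma^2(\nabla_h\beta)^2\,|\,\F_{t_0}]$. For
every integer $\nu\ge4$ there is $N_1=N_1(S,\nu)$ with the following property. For
each $N\ge N_1$ there is a constant $C$ such that
\[
\|Q\Phi(h)\|_1\le R^Ch^\nu\qquad\text{for all }R\ge2\text{ and }0<h\le R^{-C}.
\]
The constant does not depend on $t_0$, $\ell$, $F_0$ or $(H,\sigma)\in\Theta$.
\end{lemma}

\begin{proof}
Random functions are regarded as functions with values in $L^1(\Omega)$. We
consider $h\le1/(4p)$. Since $R\ge2$, constants can be absorbed into $R^C$.

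\emph{Step 1: Wick's formula.} By induction, $\eta_u^r$ is a linear combination of
$\beta_u$ and of integrals of monomials in the variables $v_b$ and $\beta_{v_b}$.
Each integral is over a subset of a cube $[0,u]^d$ defined by inequalities between
the $v_b$. The coefficients are bounded, $\F_{t_0}$-measurable and independent
of $u$.

Expand the squares in $\Phi$ into products of values at two points $s=1+ih$ and
$s'=1+i'h$, with $i\le i'$. Split each domain according to the order of all the
variables, and apply Wick's formula to the conditional law in
Lemma~\ref{lem:cond}. Then $\Phi$ becomes a finite linear combination, with
bounded coefficients independent of $h$, of integrals
\[
\mathcal I(h)=\int_{0\le v_1\le\dots\le v_d\le s\le v_{d+1}\le\dots\le v_{d+d'}\le s'}
\Gamma(w)\prod_{(b,b')\in\mathcal L}|w_b-w_{b'}|^{2H}\,dv .
\]
Here $w$ lists the points $v_b$, $s$ and $s'$, and $\mathcal L$ is a list of pairs,
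possibly with repetitions. The function $\Gamma$ is a product of factors $w_b$,
$\mu(w_b)$ and $\rho(w_b,w_{b'})$. The numbers $d$, $d'$ and $|\mathcal L|$ are
bounded in terms of $S$ alone.

\emph{Step 2: separation from the origin.} The function $\Gamma$ is not smooth
where a variable vanishes. Take a finite smooth partition of unity on $[0,2]$
whose supports are intervals of length less than $1/(8d+4)$. Insert it in each of
$v_1,\dots,v_d$, and consider one of the resulting terms. Divide
$[\frac14,\frac12]$ into $2d+1$ equal intervals. Each of the $d$ supports meets at
most two of them, so one interval meets no support. Unless the term vanishes, there
is an index $e$ such that $v_1,\dots,v_e$ lie to the left of this interval and all
other points lie to its right.

We \emph{freeze} $v_1,\dots,v_e$. By this we mean that we fix their values, prove
a bound that is uniform in these values, and integrate at the end. This is
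legitimate because their range is bounded and does not depend on $h$ or on the
other variables. For $b>d$ we substitute $v_b=1+hy_b$, which gives a factor
$h^{d'}$, and we freeze the $y_b\in[i,i']$ as well.

The remaining variables are replaced by the gaps $g_b=v_{b+1}-v_b$ for $e<b<d$,
and $g_d=s-v_d$ if $e<d$. On the support of the cutoffs the gaps lie in $[0,1]$,
because $s\le\frac54$. Let $A_0(h,g)$ be the product of the cutoffs, of $\Gamma$,
and of those factors $|w_b-w_{b'}|^{2H}$ that involve one of $v_1,\dots,v_e$. We
set $A_0=0$ where a cutoff vanishes. By Lemma~\ref{lem:cond} and H\"older's
inequality, this defines a smooth function of $(h,g)\in[0,1]^{1+d-e}$. Its
derivatives are bounded uniformly in the frozen variables, since the other points
stay in $[\frac14,1+p]$ and at distance at least $1/(8d+4)$ from $v_1,\dots,v_e$.

\emph{Step 3: sectors.} Split the domain according to which gaps are smaller than
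$h$, and according to the order of the others. Write each small gap as $hz$ with
$z\in[0,1]$, which gives a factor $h$, and freeze $z$. Denote the other gaps by
$\gamma_1,\dots,\gamma_r$, so that
\[
\gamma_0:=h\le\gamma_1\le\dots\le\gamma_r\le\gamma_{r+1}:=1 .
\]
Put $t_b=\gamma_b/\gamma_{b+1}\in(0,1]$ for $0\le b\le r$; within this step $t_0$
denotes the first of these ratios. Then $\gamma_b=t_b\cdots t_r$, and
\[
d\gamma_1\cdots d\gamma_r=\gamma_1\cdots\gamma_r\,\frac{dt_1}{t_1}\cdots\frac{dt_r}{t_r}.
\]
Each distance not included in $A_0$ has the form
$c\gamma_0+\sum_{b\in\mathcal B}\gamma_b$. Here $\mathcal B\subset\{1,\dots,r\}$,
and $c\ge0$ is bounded and depends only on frozen variables. If $\mathcal B$ is
empty, the $2H$-th power of the distance is $c^{2H}\gamma_0^{2H}$. Otherwise it is
$\gamma_{\max\mathcal B}^{2H}(1+\varpi(t))^{2H}$, where $\varpi$ is a polynomial
with bounded nonnegative coefficients. The last factor is smooth on $[0,1]^{r+1}$.
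Thus, for fixed values of the frozen variables, the sector contributes
\[
\mathcal J(h)=\int_{t\in(0,1]^{r+1},\ t_0\cdots t_r=h}
t_0^{\theta_0}\cdots t_r^{\theta_r}A(t)\,\frac{dt_1}{t_1}\cdots\frac{dt_r}{t_r},
\]
where $A$ is smooth on $[0,1]^{r+1}$ with uniformly bounded derivatives. The
exponents are $\theta_b=i_b+2Hl_b$, with integers $0\le i_b\le d+d'$ and
$0\le l_b\le|\mathcal L|$ that do not depend on the frozen variables.

By Lemma~\ref{lem:app} in the Appendix, the operator
$\prod_{b=0}^r\prod_{q=0}^\nu(1-R^{-\theta_b-q}T)$ maps $\mathcal J$ to a function
of norm at most $R^Ch^\nu$. If $N$ is large in terms of $S$ and $\nu$, this
operator divides
\[
Q_{\rm all}=\prod_{0\le i,l\le N}(1-R^{-\theta_{il}}T)^N,
\]
and the quotient is a polynomial in $T$ with bounded degree and coefficients.
Integrating over the frozen variables and adding all terms, we obtain
\begin{equation}\label{eq:Qall}
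\|Q_{\rm all}\Phi(h)\|_1\le R^Ch^\nu,\qquad0<h\le R^{-C}.
\end{equation}

\emph{Step 4: removal of the small exponents.} By \eqref{eq:psi} and
\eqref{eq:mom}, $\|\nabla_h(\eta^S-\sigma\beta)\|_2\lesssim h^{1+H}$. Hence
$\|\Phi(h)\|_1\lesssim h^{1+2H}$. Let $\Psi$ be the image of $\Phi$ under a
polynomial in $T$, and let $\theta<2H+\frac9{10}$. Suppose that
$G=(1-R^{-\theta}T)\Psi$ satisfies the bound in \eqref{eq:Qall}. Iterating the
identity $\Psi(h)=R^\theta\Psi(h/R)-R^\theta G(h/R)$ gives
\[
\Psi(h)=R^{q\theta}\Psi(R^{-q}h)-\sum_{j=1}^qR^{j\theta}G(R^{-j}h).
\]
The first term tends to zero as $q\to\infty$, because $\theta<1+2H$. Moreover
$\sum_{j\ge1}R^{j(\theta-\nu)}\le1$, because $\theta<3$ and $\nu\ge4$. So $\Psi$
satisfies the same bound as $G$. In this way we remove from $Q_{\rm all}$, one at
a time, all factors that do not occur in $Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

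\begin{proof}
Define the contribution of the drift by
\[
D_j(k)=\Delta^{-2H}\big[(\Delta_a^kX_j)^2-\sigma^2(\Delta_a^kB_j)^2\big],\qquad
D(k)=\frac1{|J|}\sum_{j\in J}D_j(k).
\]
All values of $k$ in this proof are bounded by a fixed power of $R$, so that
$k=n^{o(1)}$. The function $f$ is bounded by $M_n$ and is $M_n$-Lipschitz in both
variables. Hence \eqref{eq:psi} gives
$\|\Delta_a^kY_j\|_4\lesssim M_n^2(k\Delta)^{1+H}$, and therefore
\begin{equation}\label{eq:apriori}
\|D_j(k)\|_2\le n^{o(1)}\Delta .
\end{equation}
Let $\kappa=\min(\alpha,1)/3$. By \eqref{eq:apriori} and Lemma~\ref{lem:fbm}(a),
applied to $a^\circ$, the probability of
$\Omega_n=\{|\check H-H|\le n^{-\kappa}\}$ tends to one.

Choose $0<\varepsilon<\min(\alpha,1)/4$ so small that
\begin{equation}\label{eq:eps}
(\alpha-\varepsilon)\big(1+(S-1)H_-\big)>\tfrac12+2\varepsilon .
\end{equation}
Let $L=\lceil n^\varepsilon\rceil$ and $\ell=L\Delta$. Fix an integer
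$\nu\ge4+1/\varepsilon$, and take $N_0>\max\{N_1(S,\nu),1/\kappa\}$.

\emph{Step 1: local approximation.} Fix $j\in J$ and put $t_0=j\Delta-\ell\ge0$.
The process $\xi_u=\ell^{-H}(X_{t_0+\ell u}-X_{t_0})$ solves
\[
\xi_u=\sigma\beta_u+\int_0^uF(v,\xi_v)\,dv,\qquad
F(v,y)=\ell^{1-H}f(t_0+\ell v,X_{t_0}+\ell^Hy),
\]
and we have
\[
D_j(k)=L^{2H}\big[(\nabla_{k/L}\xi)^2-\sigma^2(\nabla_{k/L}\beta)^2\big].
\]
Let $F_0$ be the Taylor polynomial of $F$ at the origin of degree $S-1$. Its
coefficients are $\F_{t_0}$-measurable and bounded by $M_n\ell^{1-H}$, which is at
most $1$ for large $n$. For $v\in[0,2]$,
\[
|F(v,y)-F_0(v,y)|\lesssim M_n\ell^{1+(S-1)H}(1+|y|)^S,\qquad
|\partial_yF(v,y)|\le M_n\ell .
\]
Let $\eta^r$ be given by \eqref{eq:picard}, and let
$e_r=\sup_{u\le2}\|\xi_u-\eta_u^r\|_2$. Using \eqref{eq:mom} we get
\[
e_0\le2M_n\ell^{1-H},\qquad e_{r+1}\le2M_n\ell\,e_r+C_rM_n\ell^{1+(S-1)H}.
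\]
Thus $e_S\le n^{o(1)}\ell^{1+(S-1)H}$. Let $\Phi_j$ be the function in
Lemma~\ref{lem:key} for this $t_0$ and $F_0$. By the Cauchy--Schwarz inequality and
\eqref{eq:eps},
\begin{equation}\label{eq:local}
\big\|\E[D_j(k)|\F_{(j-L)\Delta}]-L^{2H}\Phi_j(k/L)\big\|_1
\lesssim L^2e_S=o(n^{-1/2}).
\end{equation}

\emph{Step 2: extrapolation with the true exponents.} For large $n$ we have
$pk\le L$. By \eqref{eq:orth} and \eqref{eq:apriori}, replacing each $D_j(k)$ by
its conditional expectation changes $D(k)$ by at most
$n^{o(1)}\Delta\sqrt{L/n}=o(n^{-1/2})$ in $L^2$. By Lemma~\ref{lem:key},
\[
L^{2H}\|(Q\Phi_j)(k/L)\|_1\le n^{o(1)}L^{2-\nu}=o(n^{-1/2})
\]
uniformly in $j$. The operator $Q$ has bounded degree and coefficients. Together
with \eqref{eq:local}, these estimates give
\begin{equation}\label{eq:QD}
\|QD(k)\|_1=o(n^{-1/2}).
\end{equation}

\emph{Step 3: estimated exponents.} We work on $\Omega_n$, with $n$ large. Every
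pair $(i,l)$ that occurs in \eqref{eq:Q} then occurs in \eqref{eq:P}. For such a
pair let $\omega=R^{2l(H-\check H)}=1+O(n^{-\kappa}\log R)$. Then
\[
1-R^{-(i+2\check Hl)}T=\omega\,(1-R^{-\theta_{il}}T)+(1-\omega).
\]
Expand the $2N$-th power of the right-hand side. Each term contains at least $N$
factors $1-R^{-\theta_{il}}T$ or at least $N$ factors $1-\omega$. Since
$N\kappa>1$, it follows that
\[
P(T)=P_1(T)\,Q+n^{-1}P_2(T),
\]
where $P_1$ and $P_2$ are random polynomials whose degrees and coefficients are
bounded by a constant. By \eqref{eq:QD} and \eqref{eq:apriori},
\begin{equation}\label{eq:PD}
\sum_q\pi_qD(R^q)=o_P(n^{-1/2}).
\end{equation}

\emph{Step 4: the noise.} We have $\pi_0=1$, and on $\Omega_n$ we have
$|\pi_q|\lesssim R^{-q(2H+3/4)}$. Let
\[
V(k)=\Delta^{-2H}U_a(k,\sigma B)-\sigma^2\varsigma_a(H)k^{2H}.
\]
Lemma~\ref{lem:fbm}(a) gives $\|V(R^q)\|_2\lesssim R^{q(2H+1/2)}n^{-1/2}$. Hence
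$\sum_{q\ge1}\pi_qV(R^q)=O_P(R^{-1/4}n^{-1/2})$. With \eqref{eq:PD} we obtain
\begin{equation}\label{eq:tilde}
\Delta^{-2H}\widetilde U_a=\sigma^2\varsigma_a(H)P(R^{2H})+V(1)+o_P(n^{-1/2}),
\end{equation}
where $P(R^{2H})=1+O_P(R^{-3/4})$ does not depend on the filter. Applying
\eqref{eq:tilde} to $a^\circ$ and $a^\bullet$ gives $\bar H-H=O_P(n^{-1/2})$. The
bound on the $\pi_q$ then shows that
\[
P(R^{2\bar H})-P(R^{2H})=O_P\big(n^{-1/2}R^{-3/4}\log R\big)=o_P(n^{-1/2}).
\]
Dividing \eqref{eq:tilde} by $P(R^{2\bar H})$ proves the expansion of $U_a^\star$.
The limit theorem follows from Lemma~\ref{lem:fbm}(b).
\end{proof}

\section{Efficient estimation of the Hurst index}\label{sec:eff}

We first recall what is possible without a drift. The model of $n$ observations of
fractional Gaussian noise, with index $H$ and standard deviation $e^\vartheta$, is
locally asymptotically normal at rate $\sqrt n$. The information matrix for
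$(H,\vartheta)$ is one half of the Gram matrix of the functions $s_H$ and $2$ with
respect to $\av{\cdot}$; see \cite{CGLL}, and \cite{BF} for a vanishing mesh. By
self-similarity, this describes \eqref{eq:sde} with $f=0$ near each interior point
of $\Theta$. The efficient information for $H$ is the number $I(H)$ in
\eqref{eq:fisher}. By the convolution theorem \cite[Chapter~8]{vdV}, no regular
estimator has an asymptotic variance below $1/I(H)$, even if it is known that
$f=0$.

\begin{theorem}\label{th:eff}
Assume \eqref{eq:ass}. There is an estimator $\hat H_n$, whose construction depends
only on $\alpha$, $S$ and $\Theta$, such that
\[
\sup_{y\in\R}\Big|\PP\Big(\sqrt{nI(H)}\,(\hat H_n-H)\le y\Big)
-\PP\big(N(0,1)\le y\big)\Big|\to0,
\]
uniformly in $(H,\sigma)\in\Theta$, $x\in\R$ and $f\in\D_S(M_n)$.
\end{theorem}

\begin{proof}
Fix $N=N_0$ and $K\ge2$. Let $a^0=a^\circ$. For $1\le r\le K$, let $a^r$ be the sum
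of $a^\circ$ and its shift by $r$ places. Then
$\varphi_{a^r,H}=(2+2\cos r\lambda)\varphi_{a^\circ,H}$ for $r\ge1$. The functions
$\varphi_{a^r,H}$, $0\le r\le K$, therefore form a basis of
\[
\mathcal V_K=\{g\,\varphi_{a^\circ,H}:\ g\text{ is an even trigonometric polynomial
of degree at most }K\}.
\]
In particular, the matrix $\Sigma(H)$ of Lemma~\ref{lem:fbm} is positive definite.
Let $\varsigma(H)$ be the vector with entries
$\varsigma_{a^r}(H)=\av{\varphi_{a^r,H}}$. Its derivative $\varsigma'(H)$ has
entries $\av{\varphi_{a^r,H}s_H}$. These two vectors are linearly independent.
Indeed, $\varphi_{a^\bullet,H}=(2+2\cos\lambda)^2\varphi_{a^\circ,H}$ belongs to
$\mathcal V_K$, and the ratio $\varsigma_{a^\bullet}/\varsigma_{a^\circ}=4^H$ has a
nonzero derivative.

Let $w(H)$ minimize $w^\top\Sigma(H)w$ subject to $w^\top\varsigma(H)=0$ and
$w^\top\varsigma'(H)=1$, and let $\tau_K^2(H)$ be the minimum. Both are continuous
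in $H$. With $U^\star=(U_{a^r}^\star)_{r\le K}$ we define
\[
\hat H_{n,K}=\bar H+\varsigma_{a^\circ}(\bar H)\,
\frac{w(\bar H)^\top U^\star}{U^\star_{a^\circ}} .
\]
Write $U^\star=\sigma^2\Delta^{2H}(\varsigma(H)+n^{-1/2}Z_n)$. By
Theorem~\ref{th:main}, $Z_n=O_P(1)$ and $\bar H-H=O_P(n^{-1/2})$. The constraints
on $w$ give $w(\bar H)^\top\varsigma(H)=H-\bar H+O_P(1/n)$. Therefore
\[
\sqrt n\,(\hat H_{n,K}-H)=w(H)^\top Z_n+o_P(1).
\]
Let $d_{n,K}$ be the supremum, over all parameters and drifts, of the Kolmogorov
distance between the law of the left-hand side and $N(0,\tau_K^2(H))$. Every
sequence of parameters has a subsequence along which the Hurst indices converge.
So Theorem~\ref{th:main} and Lemma~\ref{lem:fbm}(b) show that $d_{n,K}\to0$ for
each $K$.

It remains to let $K$ grow. By definition,
\[
\tau_K^2(H)=\min\big\{2\av{g^2}:\ g\in\mathcal V_K,\ \av{g}=0,\ \av{g\,s_H}=1\big\}
=2(\mathcal G_K^{-1})_{22},
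\]
where $\mathcal G_K$ is the Gram matrix of the orthogonal projections of $1$ and
$s_H$ onto $\mathcal V_K$. If an even function $g\in L^2[-\pi,\pi]$ is orthogonal
to every $\mathcal V_K$, then all Fourier coefficients of $g\,\varphi_{a^\circ,H}$
vanish, and so $g=0$. Hence $\mathcal G_K$ converges to the Gram matrix of $1$ and
$s_H$, and $\tau_K^2(H)$ decreases to $1/I(H)$. By Dini's theorem the convergence is
uniform on $[H_-,H_+]$. Choose $K_n\to\infty$ so slowly that $d_{n,K_n}\to0$, and
set $\hat H_n=\hat H_{n,K_n}$.
\end{proof}

The next result covers, for example, $f(t,x)=-x$ and $f(t,x)=x-x^3+\cos t$. Its
dissipativity condition is the one used in \cite{Hai}.

\begin{corollary}\label{cor:diss}
Let $S\ge1$ and $\alpha(1+(S-1)H_-)>\frac12$. Let $f\in C^S(\R_+\times\R)$ satisfy,
for some $c,C>0$,
\[
\sum_{i+l\le S}|\partial_t^i\partial_x^lf(t,x)|\le C(1+|x|)^C,\qquad
(f(t,x)-f(t,y))(x-y)\le C-c(x-y)^2 .
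\]
Then the conclusions of Theorems~\ref{th:main} and~\ref{th:eff} hold for this $f$
and each fixed initial value, with the same estimators.
\end{corollary}

\begin{proof}
Let $dZ=-Z\,dt+\sigma\,dB$ with $Z_0=0$. Integration by parts on unit intervals and
Gaussian concentration give
\[
\sup_{t\le n}|Z_t|\lesssim\max_{0\le j\le n}\sup_{u\le1}|B_{j+u}-B_j|
=O_P(\sqrt{\log n}).
\]
The assumptions imply
\[
\frac d{dt}(X_t-Z_t)^2=2(X_t-Z_t)\big(f(t,X_t)+Z_t\big)
\le C'(1+|Z_t|)^{C'}-c(X_t-Z_t)^2 .
\]
So the solution is global, and $\sup_{t\le n}|X_t|<(\log n)^{C''}$ with probability
tending to one. Multiply $f$ by a smooth cutoff in $x$ at this level. For large $n$
the new drift belongs to $\D_S(M_n)$, and it produces the same observations with
probability tending to one.
\end{proof}

\section{Minimax rates}\label{sec:minimax}

\subsection{Drifts with one bounded space derivative}

We now turn to the class $\D_0(M)$, with $M$ fixed. A drift in this class can
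oscillate in time with the period of the grid, so Step~1 in
Section~\ref{sec:proof} is no longer available. The oscillations lead to a
different family of exponents, which we remove at a slightly coarser scale.

\begin{theorem}\label{th:upper}
For all $\alpha>0$, $M>0$ and $\varepsilon>0$ there is an estimator $\hat H_n$ with
\[
\hat H_n-H=O_P\big(n^\varepsilon(n^{-1/2}+\Delta^{2-2H})\big),
\]
uniformly in $(H,\sigma)\in\Theta$, $x\in\R$ and $f\in\D_0(M)$.
\end{theorem}

\begin{proof}
Let $\kappa=\frac12\min\{\frac12,\alpha(1-H_+)\}$. Since
$|\Delta_{a^\circ}^kY_j|\lesssim k\Delta$, the estimator \eqref{eq:pilot} has error
$O_P(n^{-1/2}+\Delta^{1-H})$. Hence $|\check H-H|\le n^{-\kappa}$ with probability
tending to one. Fix $0<\varepsilon'<\min(\varepsilon,\kappa)/4$ and an integer
$N\ge1+1/\varepsilon'$, and set
\[
m=\lceil n^{\varepsilon'}\rceil,\qquad L=m^2,\qquad\ell=L\Delta,\qquad
r_n=m^4(n^{-1/2}+\Delta^{2-2H}).
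\]
Then $r_n\to0$, and it suffices to achieve the rate $r_n$. We claim that, for
$m\le k\le Cm$,
\begin{equation}\label{eq:claim}
\Delta^{-2H}U_{a^\circ}(k,X)=\Lambda k^{2H}+\sum_{q=0}^N\Lambda_qk^{2q}
+\sum_{q=1}^N\Lambda_q'k^{2H-q}+O(r_n)\qquad\text{in }L^1 .
\end{equation}
The random coefficients do not depend on $k$, and almost surely
$\Lambda=\sigma^2\varsigma_{a^\circ}(H)+O(\Delta)$ and $\Lambda_q'=O(\Delta)$.

\emph{Step 1: reduction to a cross term.} Lemma~\ref{lem:fbm}(a) takes care of
$U_{a^\circ}(k,\sigma B)$, and
$\Delta^{-2H}U_{a^\circ}(k,Y)\lesssim m^2\Delta^{2-2H}$. For the cross term we
polarize the identity
\[
(x_2-2x_1+x_0)^2=2(x_1-x_0)^2+2(x_2-x_1)^2-(x_2-x_0)^2 .
\]
Up to boundary terms of order $m^3/n$ in $L^1$, the cross term is
$2\sigma(4\mathcal C(k)-\mathcal C(2k))$, where
\[
\mathcal C(k)=\frac{\Delta^{-2H}}{|J|}\sum_{j\in J}
(B_{(j+k)\Delta}-B_{j\Delta})(Y_{(j+k)\Delta}-Y_{j\Delta}).
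\]
Collect the contributions of each cell $[i\Delta,(i+1)\Delta]$ to the increments of
$Y$. With $u=(i+\frac12+z)\Delta$, and again up to $O(m^3/n)$, this gives
\[
\mathcal C(k)=\frac1{|J|}\sum_{i\in J}\int_{-1/2}^{1/2}
\Delta^{1-2H}f(u,X_u)\,\Xi_i\,dz,\qquad
\Xi_i=\sum_{r=1}^k(B_{(i+r)\Delta}-B_{(i+1-r)\Delta}).
\]
Note that $\|\Xi_i\|_2\lesssim m^2\Delta^H$.

\emph{Step 2: conditioning.} In the $i$-th summand let
$t_0=(i+\frac12)\Delta-\ell$, and replace $X_u$ by $X_{t_0}+\sigma(B_u-B_{t_0})$.
These differ by $O(\ell)$, so the error in $\mathcal C(k)$ is
$O(m^4\Delta^{2-H})$. Next replace each summand by its conditional expectation
given $\F_{t_0}$. By \eqref{eq:orth} the error is $O(m^3n^{-1/2})$.

For a function $g$ put
\[
\Xi^k[g]=\sum_{r=1}^k\Big\{g\Big(1+\frac{r-1/2}L\Big)-g\Big(1-\frac{r-1/2}L\Big)\Big\}.
\]
With $\beta$ from \eqref{eq:beta} and $y=1+z/L$, we have
$\Xi_i=\ell^H\Xi^k[\beta]$ and $B_u-B_{t_0}=\ell^H\beta_y$. By
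Lemma~\ref{lem:cond} and Gaussian integration by parts, the conditional
expectation of the integrand is
\begin{equation}\label{eq:stein}
\Delta^{1-H}L^HA\,\Xi^k[\mu]+\sigma\Delta L^{2H}A'\,\Xi^k[\rho(y,\cdot)]
-\frac\sigma2\Delta A'\,G_z(k).
\end{equation}
Here $A$ and $A'$ are the conditional expectations of $f$ and $\partial_xf$ at the
point $(u,X_{t_0}+\sigma\ell^H\beta_y)$. They are bounded by $M$ and do not depend
on $k$. The last factor is
\[
G_z(k)=\sum_{r=1}^k\big\{(r-\tfrac12-z)^{2H}-(r-\tfrac12+z)^{2H}\big\}.
\]

\emph{Step 3: expansion in $k$.} For $q\ge1$, the sum
$\sum_{r=1}^k(r-\frac12)^{2q-1}$ is an even polynomial in $k$ of degree $2q$, by
the symmetry of the Bernoulli polynomials about $\frac12$. We apply Taylor's
formula at $1$ to $\mu$ and to $\rho(y,\cdot)$. It shows that $\Xi^k[\mu]$ and
$\Xi^k[\rho(y,\cdot)]$ are polynomials in $k^2$ of degree at most $N$, up to an
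error $O(k(k/L)^{2N+1})=O(m^{-2N})$ in $L^1$.

For $b\in[0,1]$, the Euler--Maclaurin formula, applied to the terms with $r\ge2$,
gives
\[
\sum_{r=1}^k(r-b)^{2H}=\frac{k^{1+2H}}{1+2H}+c(b)+\sum_{q=0}^Nc_q(b)k^{2H-q}
+O(k^{2H-N-1}).
\]
The coefficients and the error constant are bounded uniformly in $b$ and $H$. The
leading term cancels in $G_z(k)$. The total error in \eqref{eq:stein} is thus
$O(m^{4-2N}+m^{1-N})=O(r_n)$. Averaging over $i$ and $z$ proves \eqref{eq:claim}.

\emph{Step 4: the estimator.} Define
\[
P_0(z)=\sum_q\pi^0_qz^q=\prod_{q=0}^N(z-4^q)\prod_{q=1}^N(z-2^{2\check H-q})^N,\qquad
\widehat U(k)=\sum_q\pi_q^0\,U_{a^\circ}(2^qk,X).
\]
This operation has bounded coefficients, and it multiplies $k^\theta$ by
$P_0(2^\theta)$. It removes the terms $k^{2q}$ in \eqref{eq:claim} exactly. If
$|\check H-H|\le n^{-\kappa}$ and $n$ is large, then $P_0(2^{2H-q})=O(1/n)$ for
$1\le q\le N$, while $|P_0(4^H)|$ is bounded away from zero. Therefore
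\[
\Delta^{-2H}\widehat U(k)=\Lambda P_0(4^H)k^{2H}+O_P(r_n),\qquad k\in\{m,2m\},
\]
and $\hat H_n=\frac12\log_2(\widehat U(2m)/\widehat U(m))$ has error $O_P(r_n)$.
\end{proof}

\subsection{A lower bound}

We hide a change of $H$ behind a random drift. In the same way, an unknown mean can
hide a change of variance in nonparametric regression \cite{WBCL}. The bound holds
even when $\sigma$ is known.

\begin{theorem}\label{th:lower}
Let $S\ge0$ be an integer, and fix $M>0$, $\sigma>0$, $x\in\R$ and $H\in(0,1)$. Let
$\Delta=\Delta_n\in(0,1]$ be any sequence with $\log(1/\Delta)=O(\log n)$, and put
\[
\delta_n=\frac{\max\{n^{-1/2},\Delta^{2(1+S-H)}\}}{(\log n)^3}.
\]
Then every sequence of estimators $\hat H_n$ satisfies
\[
\liminf_{n\to\infty}\ \max_{H'\in\{H,H+\delta_n\}}\ \sup_{f\in\D_S(M)}
\PP_{H',\sigma,f}\big(|\hat H_n-H'|\ge\delta_n/2\big)\ge\frac12 .
\]
\end{theorem}

\begin{proof}
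Divide the observed increments by $\sigma\Delta^H$. For $f=0$ and index $H'$ they
have spectral density $\Delta^{2(H'-H)}\varphi_{H'}$. The events
$\{|\hat H_n-H'|<\delta_n/2\}$ for the two values of $H'$ are disjoint. For each
$n$ we distinguish two cases.

Suppose first that the maximum in $\delta_n$ is $\Delta^{2(1+S-H)}$. Let
$\varphi^0=\varphi_H$ and $\varphi^1=\Delta^{2\delta_n}\varphi_{H+\delta_n}$. Then
$\av{|\varphi^1-\varphi^0|}\lesssim\delta_n\log n$. For $\iota\in\{0,1\}$, let
$(\zeta_j^\iota)_j$ be a centered stationary Gaussian sequence, independent of the
noise, with spectral density $\max(\varphi^0,\varphi^1)-\varphi^\iota$. Take
$\chi\in C_c^\infty(0,1)$ with integral one, and set
\[
f^\iota(t,x)=\sigma\Delta^{H-1}\sum_{j=0}^{n-1}\zeta_j^\iota\,\chi(t/\Delta-j).
\]
With index $H+\iota\delta_n$ and drift $f^\iota$, the normalized increments are
centered Gaussian with spectral density $\max(\varphi^0,\varphi^1)$. So the
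observations have the same law for $\iota=0$ and $\iota=1$, and one of the two
error probabilities is at least $\frac12$. With probability tending to one,
$\max_{j<n}|\zeta_j^\iota|\lesssim\sqrt{\delta_n}\log n$. On this event $f^\iota$
and its derivatives up to order $S$ are bounded by
\[
C\Delta^{H-1-S}\sqrt{\delta_n}\log n=C(\log n)^{-1/2},
\]
and $\partial_xf^\iota=0$. Hence $f^\iota\in\D_S(M)$ for large $n$. Conditioning on
the drift proves the claim in this case.

Now suppose that the maximum is $n^{-1/2}$, and take $f=0$. For $y\in\R^n$ let
$\hat y(\lambda)=\sum_jy_je^{\mathrm ij\lambda}$, so that
$\av{|\hat y|^2}=|y|^2$ and $|\hat y|^2\le n|y|^2$. At least half of the mass of
$|\hat y|^2$ therefore lies in $\{|\lambda|\ge1/n\}$. Since
$\varphi_{H'}(\lambda)\gtrsim|\lambda|$, we get
$\av{|\hat y|^2\varphi_{H'}}\gtrsim|y|^2/n$, uniformly in $H'\in[H,H+\delta_n]$.
For a large constant $C$, the integral of $\varphi_{H'}|s_{H'}|$ over
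$\{|\lambda|\le n^{-C}\}$ is $O(n^{-2})$, and elsewhere $|s_{H'}|\lesssim\log n$.
It follows that
\[
\av{|\hat y|^2\varphi_{H'}\,|s_{H'}+2\log\Delta|}
\lesssim\log n\ \av{|\hat y|^2\varphi_{H'}} .
\]
If $\Sigma$ is the covariance matrix of the increments, this says that the
eigenvalues of $\Sigma^{-1}\partial_{H'}\Sigma$ are $O(\log n)$. The Fisher
information for $H'$ is then $O(n\log^2n)$. So the total variation distance between
the two laws is $O(\delta_n\sqrt n\log n)=o(1)$, which proves the claim.
\end{proof}

\begin{remark}
For $\Delta=n^{-\alpha}$, Theorems~\ref{th:upper} and~\ref{th:lower} show that the
minimax exponent over $\D_0(M)$ is $\min\{\frac12,2\alpha(1-H)\}$. For general $S$,
Theorem~\ref{th:lower} rules out uniform $\sqrt n$-consistency near $H$ if
$\alpha(1+S-H)<\frac14$. If $\log(1/\Delta)=o(\log n)$, it rules out every
polynomial rate over every class $\D_S(M)$. In this sense a polynomial mesh is
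needed in Theorem~\ref{th:eff}.
\end{remark}

\begin{remark}
Several points are not settled here. For $S\ge1$, our necessary and sufficient
conditions both require $S$ to be of order $1/\alpha$, but with different
constants. We have not determined the subpolynomial factors in the rate over
$\D_0(M)$. The drift term in the lower bound comes from time-dependent drifts, so
it does not apply to autonomous equations. Finally, the results are asymptotic. The
integer $N_0$ is large and $K_n$ comes from a diagonal argument, so the tuning for
finite samples requires a separate study.
\end{remark}

\section{Appendix: Dilations of multiplicative convolutions}

As before, $(T\Phi)(h)=\Phi(Rh)$ with $R\ge2$. The bound below does not deteriorate
when two exponents approach each other. This is why our results are uniform in $H$.

\begin{lemma}\label{lem:app}
Let $r,\nu\in\N_0$ and $\theta_0,\dots,\theta_r\ge0$. Let $A$ be a smooth function
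on $[0,1]^{r+1}$ with values in a Banach space. Define
$G(t)=t_0^{\theta_0}\cdots t_r^{\theta_r}A(t)$ on $(0,1]^{r+1}$, and $G=0$ on the
rest of $(0,\infty)^{r+1}$. For $h>0$ let
\[
\mathcal J(h)=\int_{(0,\infty)^r}G\Big(\frac h{t_1\cdots t_r},t_1,\dots,t_r\Big)
\frac{dt_1}{t_1}\cdots\frac{dt_r}{t_r},
\]
with $\mathcal J=G$ if $r=0$. Then, for $0<h\le1$,
\[
\Big\|\prod_{b=0}^r\prod_{q=0}^\nu(1-R^{-\theta_b-q}T)\,\mathcal J(h)\Big\|
\le C_{r,\nu}\,\|A\|_{C^{(r+1)(\nu+1)}}\,R^{(r+1)(\nu+1)^2}h^\nu .
\]
\end{lemma}

\begin{proof}
Let $Q_b=\prod_{q=0}^\nu(1-R^{-\theta_b-q}T)$. This is a polynomial in $T$ of
degree $\nu+1$, and the absolute values of its coefficients add up to at most
$2^{\nu+1}$. For a function $A$ of one variable we claim that
\begin{equation}\label{eq:onevar}
\big\|Q_b\big[t^{\theta_b}A(t)1_{\{t\le1\}}\big]\big\|
\le C_\nu\|A\|_{C^{\nu+1}}(R^{\nu+1}t)^{\nu+1}1_{\{t\le1\}} .
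\end{equation}
For $t>1$ the left-hand side vanishes. For $R^{-\nu-1}<t\le1$ it is at most
$2^{\nu+1}\|A\|_\infty$, which suffices. For $t\le R^{-\nu-1}$, all points of
evaluation lie in $(0,1]$. The operator $Q_b$ annihilates the product of
$t^{\theta_b}$ and the Taylor polynomial of $A$ at $0$ of degree $\nu$, and the
Taylor remainder gives \eqref{eq:onevar}.

The measure $dt/t$ is invariant under dilations. Hence applying $T$ to $\mathcal J$
is the same as applying $T$ to $G$ in any one of its $r+1$ variables. Thus
$Q_0\cdots Q_r\mathcal J$ is given by the same integral as $\mathcal J$, with $Q_b$
applied to $G$ in the variable $t_b$ for each $b$. We use \eqref{eq:onevar} in one
variable after another. The new integrand vanishes outside $(0,1]^{r+1}$, and its
norm is at most
\[
C_{r,\nu}\|A\|_{C^{(r+1)(\nu+1)}}R^{(r+1)(\nu+1)^2}(t_0\cdots t_r)^{\nu+1}.
\]
In the integral we have $t_0\cdots t_r=h$, and the set on which all $t_b\le1$ has
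measure $\log^r(1/h)/r!$. Since $h\log^r(1/h)$ is bounded on $(0,1]$, the lemma
follows.
\end{proof}

\end{document}
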